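# ADAPTATION IN THE TWO-STEP METHOD FOR INVERSE PROBLEMS IN HILBERT SCALES: A SHARP MOMENT THRESHOLD

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We study nonlinear inverse problems with random noise which are solved by denoising the data and then regularizing. We ask whether a first step that adapts to unknown smoothness can always be completed to an estimator that adapts in mean square. For operators satisfying a two-sided Lipschitz estimate of order $p$ in a Hilbert scale of dimension $d$, the answer is yes if the first step adapts in the moment of order $m\ge 2+4p/d$. For $2\le m<2+4p/d$, under an interior point condition and with randomized first steps allowed, the answer is no, and we determine the best convergence exponents that can be guaranteed. For white noise with i.i.d. symmetric unimodal coordinates in a basis compatible with the operator, we show that adaptive estimators exist if and only if the tail index is at least $4+4p/d$. The assumptions are verified for two nondegenerate elliptic coefficient problems.

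## 1. INTRODUCTION

Let $F:D(F)\subset\mathcal X\to\mathcal Y$ be an injective, possibly nonlinear operator between separable real Hilbert spaces. We want to recover $a_\dagger\in D(F)$ from random observations of $u_\dagger=F(a_\dagger)$ with known noise level $\sigma\in(0,1)$. Hohage and Pricop [15], following [5], divide this task into two steps. The first step computes an estimator $\hat u$ of $u_\dagger$ by any regression method. The second step sees only $\hat u$ and computes

$$\hat a_\alpha\in\operatorname{argmin}_{a\in D(F)\cap(a_0+\mathcal X_s)}\big(\|F(a)-\hat u\|^2+\alpha\|a-a_0\|_s^2\big), \tag{1}$$

where $(\mathcal X_s)$ is a Hilbert scale and $a_0$ an initial guess.

Fix $\varrho>0$ and let $B_q:=\{a\in D(F):\|a-a_0\|_q\le\varrho\}$. If $F$ smooths by $p$ orders in dimension $d$, the benchmark rates on $B_q$ for the two steps are

$$\delta_q:=\sigma^{\frac{q+p}{q+p+d/2}},\qquad r_q:=\sigma^{e^*(q)},\quad e^*(q):=\frac{q}{q+p+d/2}.$$

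These are the minimax rates for linear problems with Gaussian white noise [15, Section 3]. Under conditions on $F'$, and for $p\le s\le q\le 2s+p$, it is shown in [15] that any first step with root mean square error $\mathcal O(\delta_q)$ leads to the rate $r_q$. The choice of $\alpha$ depends on $q$.

Many regression methods attain $\delta_q$ without knowing $q$. We call $\hat u$ *$m$-adaptive*, and an estimator $\hat a$ *adaptive*, if respectively

$$\sup_{a_\dagger\in B_q}\mathbf E\|\hat u-u_\dagger\|^m=\mathcal O(\delta_q^m),\qquad \sup_{a_\dagger\in B_q}\mathbf E\|\hat a-a_\dagger\|^2=\mathcal O(r_q^2)$$

as $\sigma\to0$, for every $q>0$. The constants may depend on $q$. Our question is: *does the two-step method inherit adaptivity from its first step, as it inherits optimality?* Under the assumptions of section 2 the answer is decided by

$$m^*:=2+\frac{4p}{d}.$$

- One second step, which needs no estimate of $\delta_q$, turns every $m^*$-adaptive first step into an adaptive estimator. For $s\le q\le 2s+p$ one can use (1) with an explicit parameter choice.
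- If $2\le m<m^*$, every $m$-adaptive first step has an asymptotically negligible randomized modification after which no second step attains $r_q$ for two values of $q$ above an embedding index $q_0$. The best exponents that can be guaranteed form an explicit one-parameter family. For $m=2$, the case considered in [15], they are attained by a-priori parameter choices.
- The threshold also governs a model with fixed noise distribution. Suppose the noise has i.i.d. symmetric unimodal coordinates in a basis satisfying the two conditions of section 4. Then an adaptive estimator of any kind exists if and only if the tail index is at least $m^*+2$.

Adaptive estimators for linear problems with Gaussian noise are well known [10]. Closest to our upper bound are Li and Werner [18] and Blanchard, Hoffmann and Reiß [6], who pass from prediction error to reconstruction error for particular spectral methods in that setting. The power $1+2p/d$ already occurs in the oracle inequality of [18]. For nonlinear problems, balancing principles were studied in [3, 20], with a logarithmic loss in [3]. Adaptive Bayesian and plug-in methods for elliptic equations with Gaussian noise are given in [12, 16, 23]. These works analyze specific procedures.

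Ray and Schmidt-Hieber [21, Section 4] point out, in a related model, that the noise level needed by the second step depends on the unknown smoothness, and they leave this difficulty open. Harrach, Jahn and Potthast [13] show that one particular second step, the discrepancy principle, can diverge in mean square. Sufficient moment conditions for adaptation in direct regression go back to Baraud [2]. We are not aware of earlier lower bounds for adaptation by arbitrary second steps, or of the thresholds $m^*$ and $m^*+2$.

Section 2 contains the upper bounds and section 3 the matching lower bounds. Heavy-tailed noise is treated in section 4. In sections 5 and 6 we verify all assumptions for the two boundary value problems of [15].

## 2. GENERAL TRANSFER RESULT

Let the Hilbert scale be generated by an operator $L$ with an orthonormal basis of eigenvectors $v_j$ and eigenvalues $1\le\ell_1\le\ell_2\le\dots$ satisfying $\ell_j\sim j^{1/d}$. Thus $\|h\|_s=\|L^sh\|$. The symbol $\sim$ means equality up to positive bounded factors. The constants $c,C$ never depend on $\sigma$, on the data, or on $a_\dagger\in B_q$. We suppose that $D(F)$ is closed and contains $a_0$.

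**Assumptions.**

1. *(smoothing of order $p$) There are $p,\lambda,\Lambda>0$ such that*
$$\lambda\|a-b\|_{-p}\le\|F(a)-F(b)\|\le\Lambda\|a-b\|_{-p},\qquad a,b\in D(F).$$
2. *(interior point) There is $q_0\ge0$ such that, for every $q>q_0$, the set $D(F)$ contains an $\mathcal X_q$-ball around $a_0$ of some radius $\varrho_q\in(0,\varrho]$.*

Assumption 1 is a uniform version of the condition in [14]. On $D(F)\cap(a_0+\mathcal X_s)$ it follows from the hypotheses of [15] by integrating $F'$ along segments. Assumption 2 is used only in section 3.

Fix parameters $\mu\ge1$ and $A>0$. To a tolerance $\tau>0$ we assign the cut-off $N(\tau):=(A\tau^{\mu-1})^{1/p}$ and the set

$$K(\tau):=\{a\in D(F):\|Q_{N(\tau)}(a-a_0)\|<A\tau^\mu\},$$

where $Q_N$ is the orthogonal projection onto the eigenvectors with $\ell_j>N$. These sets increase with $\tau$. Since $\|(I-Q_N)h\|\le N^p\|h\|_{-p}$, Assumption 1 gives

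$$\|a-b\|\le N(\tau)^p\big(\lambda^{-1}\|F(a)-F(b)\|+2\tau\big),\qquad a,b\in K(\tau). \tag{2}$$

Let $\tau_q$ be the solution of $N(\tau)^{-q-p}=\tau$. Then

$$A\tau_q^\mu=N(\tau_q)^{-q}=\tau_q^{\frac q{q+p}}=A^{-\frac{q}{\mu(q+p)-q}}. \tag{3}$$

Together with $\|Q_Nh\|\le N^{-q}\|h\|_q$ this yields

$$B_q\subset K(\tau)\qquad\text{for }\tau\ge(1+\varrho)\tau_q. \tag{4}$$

We consider two second steps. Both run through $\tau=\sigma,2\sigma,4\sigma,\dots$ and stop at the first success, denoted by $\hat\tau$.

**(I)** Stop if some $a\in K(\tau)$ satisfies $\|F(a)-\hat u\|<\tau$, and let $\hat a$ be such an element.

**(II)** For a fixed $s>0$ compute (1) with $\alpha=N(\tau)^{-2(s+p)}$. Stop if $\|F(\hat a_\alpha)-\hat u\|\le\tau$, and let $\hat a=\hat a_\alpha$.

Comparison with $a_0$ shows that both procedures terminate. In (I) the admissible elements form a relatively open subset of $D(F)$, so taking the first admissible member of a fixed dense sequence gives a Borel map. In (II) minimizers exist because $\mathcal X_s$ is compactly embedded in $\mathcal X$, and any measurable selection may be used.

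**Theorem 2.1.** *Let Assumption 1 hold and let $a_\dagger\in B_q$. Define $\hat a$ by (I), with any $q>0$, or by (II), with $s\le q\le2s+p$. Then for every $\hat u\in\mathcal Y$*

$$\|\hat a-a_\dagger\|\le CA\max\{\|\hat u-u_\dagger\|,\tau_q,\sigma\}^\mu, \tag{5}$$

*where $C$ is independent of $A$.*

*Proof.* Put $t:=\|\hat u-u_\dagger\|$ and $T:=\max\{t,\tau_q,\sigma\}$.

For (I), take the grid point $\tau\in((1+\varrho)T,2(1+\varrho)T]$. By (4), $a_\dagger$ is admissible for $\tau$. Hence $\hat\tau\le\tau$, both $\hat a$ and $a_\dagger$ lie in $K(\tau)$, and $\|F(\hat a)-u_\dagger\|\le2\tau$. Now (2) gives (5).

For (II), consider a grid point $\tau$ and write $N=N(\tau)$, $h=\hat a_\alpha-a_\dagger$ and

$$\rho=\|F(\hat a_\alpha)-\hat u\|,\quad x=\|h\|_{-p},\quad y=\sqrt\alpha\|h\|_s,\quad\theta=\frac{q-s}{s+p}\in[0,1].$$

As in [19, 15], minimality and the interpolation inequality give

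$$\rho^2+y^2\le t^2+2\alpha\varrho\|h\|_{2s-q}\le t^2+2\varrho N^{-q-p}x^\theta y^{1-\theta}. \tag{6}$$

We have $x\le(\rho+t)/\lambda$ and $x^\theta y^{1-\theta}\le x+y$. So (6) implies $\rho\le C(t+N^{-q-p})$, which is at most $CT$ whenever $\tau\ge\tau_q$. It follows that $\hat\tau\le CT$.

From now on let $\tau=\hat\tau$. Then $x\le CT$ and $N^p\le CAT^{\mu-1}$. By interpolation,

$$\|h\|\le x^{\frac s{s+p}}\|h\|_s^{\frac p{s+p}}=N^px^{\frac s{s+p}}y^{\frac p{s+p}}.$$

If $y^2\le2t^2$, this proves (5). Otherwise (6) gives $y^{1+\theta}\le4\varrho N^{-q-p}x^\theta$, that is, $\|h\|_s^{1+\theta}\le4\varrho x^\theta$. In this case

$$\|h\|\le Cx^{\frac q{q+p}}\le CT^{\frac q{q+p}}\le CAT^\mu,$$

where the last inequality follows from (3), $T\ge\tau_q$ and $\mu\ge1$. □

**Corollary 2.2.** *In Theorem 2.1 choose $\mu=m^*/2$ and $A=\sigma^{-2p/d}$. Then*

$$\|\hat a-a_\dagger\|^2\le Cr_q^2\max\Big\{1,\frac{\|\hat u-u_\dagger\|}{\delta_q}\Big\}^{m^*}. \tag{7}$$

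*Hence, if $\hat u$ is $m$-adaptive for some $m\ge m^*$, then (I) is adaptive, and (II) attains $r_q$ in root mean square for all $q\in[s,2s+p]$.*

*Proof.* Here $N(\tau)=(\tau/\sigma)^{2/d}$, so $\tau_q=\delta_q\ge\sigma$ and $A\tau_q^\mu=r_q$. □

With these parameters, (II) selects the largest $\alpha\in\{2^{-4k(s+p)/d}:k\ge0\}$ such that

$$\|F(\hat a_\alpha)-\hat u\|\le\sigma\,\alpha^{-\frac d{4(s+p)}}. \tag{8}$$

Discrepancy principles with a power of $\alpha$ on the right are due to Arcangeli [1] and Schock [22]. Rule (8) involves neither $q,\varrho,\lambda,\Lambda$ nor the accuracy of $\hat u$.

For $2\le m<m^*$ we put $\mu=m/2$ and define

$$\kappa_q:=\frac{\mu(q+p)-q}{q+p+d/2}=\frac m2-1+\frac{d\,(m^*-m)}{4(q+p+d/2)}, \tag{9}$$

$$e_\kappa(q):=\min\Big\{\frac{\kappa}{\kappa_q}e^*(q),\ e^*(q)+\kappa_q-\kappa\Big\},\qquad\kappa\ge0.$$

**Corollary 2.3.** *Let $2\le m<m^*$ and let $\hat u$ be $m$-adaptive. In Theorem 2.1 choose $\mu=m/2$ and $A=\sigma^{-\kappa}$. Then*

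$$\sup_{a_\dagger\in B_q}\sqrt{\mathbf E\|\hat a-a_\dagger\|^2}=\mathcal O\big(\sigma^{e_\kappa(q)}\big).$$

*Proof.* By (5) the left side is at most $C(A\tau_q^\mu+A\delta_q^\mu)$. Use (3) and $\delta_q^\mu=\sigma^{e^*(q)+\kappa_q}$. □

We have $e_\kappa(q)\le e^*(q)$, with equality only for $\kappa=\kappa_q$. By (9), $\kappa_q$ is strictly decreasing in $q$ when $m<m^*$, so each of these bounds is optimal for at most one $q$. At $m=m^*$ the dependence on $q$ disappears.

## 3. OPTIMALITY

We now show that the exponents in Corollary 2.3 cannot be improved. The statistical experiment is arbitrary, and the second step may be designed with full knowledge of how the first step works.

**Theorem 3.1.** *Let Assumptions 1 and 2 hold, let $2\le m<m^*$, and let $\tilde u$ be an $m$-adaptive first step. Then there is a randomized first step $\hat u$ with the following properties.*

*(a) For every $q>0$ we have $\sup_{B_q}\mathbf E\|\hat u-\tilde u\|^m=o(\delta_q^m)$. In particular, $\hat u$ is $m$-adaptive.*

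*(b) Given any Borel maps $R_\sigma:\mathcal Y\to\mathcal X$, put*

$$\mathcal R_q:=\sup_{a_\dagger\in B_q}\sqrt{\mathbf E\|R_\sigma(\hat u)-a_\dagger\|^2},\qquad e(q):=\liminf_{\sigma\to0}\frac{\log\mathcal R_q}{\log\sigma}.$$

*Then there is $\kappa\ge0$ such that $e(q)\le e_\kappa(q)$ for all $q>q_0$. In particular, $\mathcal R_q=\mathcal O(r_q)$ holds for at most one $q>q_0$.*

The modified first step occasionally imitates the output of $\tilde u$ under a rougher coefficient. This leads to a two-point inequality in the spirit of Brown and Low [8].

*Proof.* Throughout, $\sigma$ is sufficiently small, $\mu=m/2$ and $l:=1+\log(1/\sigma)$.

*Step 1: construction.* Define the Lipschitz function

$$\Delta(y):=\inf\{\|y-F(a)\|+\delta_q:\ q>0,\ a\in B_q\},\qquad y\in\mathcal Y.$$

Let $S$ consist of $a_0$ and those elements $a_0+2^{-i}v_{2^k}$, with integers $0\le i,k\le l^2$, which lie in $D(F)$. Then $|S|\le Cl^4$. Let $P_b$ be the law of $\tilde u$ when $a_\dagger=b$. Independently of the data, draw $Z$ from $|S|^{-1}\sum_{b\in S}P_b$. Set $\hat u=Z$ with conditional probability

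$$\frac1{2l}\min\Big\{1,\frac{\Delta(\tilde u)^m}{\|Z-\tilde u\|^m}\Big\}, \tag{10}$$

and $\hat u=\tilde u$ otherwise. For $a_\dagger\in B_q$ we have $\Delta(\tilde u)\le\|\tilde u-u_\dagger\|+\delta_q$. Therefore

$$\mathbf E\|\hat u-\tilde u\|^m\le\frac{\mathbf E\Delta(\tilde u)^m}{2l}\le\frac{C\delta_q^m}{l},$$

which is (a).

*Step 2: a coefficient for which $\Delta(\tilde u)$ is not too small.* Let $q'>q_0$. We claim that there are $a'\in B_{q'}$ with $\|a'-a_0\|\le Cr_{q'}$ and an event $G$, depending only on $\tilde u$ and of probability at least $1/2$ under $a'$, on which

$$\|\tilde u-F(a_0)\|\le C\delta_{q'},\qquad\Delta(\tilde u)\ge c\,\delta_{q'}. \tag{11}$$

Take $a'=a_0+\varrho_{q'}N^{-q'}v_j$ with $N=\ell_j$, and put $w':=\|a'-a_0\|_{-p}=\varrho_{q'}N^{-q'-p}$. Since $\ell_{j+1}/\ell_j$ is bounded, for any fixed $M$ we can choose $j$ with $M\delta_{q'}\le w'\le CM\delta_{q'}$. By Markov's inequality we can fix $M$ so large that

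$$G:=\{\|\tilde u-F(a')\|\le\lambda w'/2\}$$

has probability at least $1/2$. Then $\sigma N^{d/2}\sim\delta_{q'}$ and $\|a'-a_0\|\sim r_{q'}$, and the first bound in (11) follows from Assumption 1.

For the second bound let $q>0$ and $a\in B_q$ be arbitrary. The $j$th coordinate shows that $\|a-a'\|_{-p}\ge w'-\varrho N^{-q-p}$. If $\varrho N^{-q-p}\le w'/4$, then $\|\tilde u-F(a)\|\ge\lambda w'/4$ on $G$. Otherwise

$$\delta_q\ge\min\{N^{-q-p},\sigma N^{d/2}\}\ge\min\{w'/(4\varrho),\sigma N^{d/2}\}\ge c\,\delta_{q'}.$$

The first inequality holds because $N^{-q-p}$ decreases in $N$, $\sigma N^{d/2}$ increases, and the two cross at the value $\delta_q$. The constants do not depend on $q$ or $a$, so (11) follows.

*Step 3: a two-point inequality.* Let $q_0<q\le q'$ and $0<\beta<\min\{e(q),e^*(q)\}$. Choose a dyadic number $\eta\sim\sigma^\beta$, and let $j$ be the largest power of two with $\eta\ell_j^q\le\varrho_q$. Then $b:=a_0+\eta v_j$ belongs to $S\cap B_q$, and

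$$w:=\|b-a_0\|_{-p}\sim\sigma^{\beta(q+p)/q}.$$

The choice of $\beta$ ensures

$$\delta_{q'}\le\delta_q=o(w),\qquad r_{q'}=o(\eta),\qquad\mathcal R_q=o(\eta).$$

The probability (10) is at most $1/2$, so under $b$ the law of $\hat u$ dominates $P_b/2$. Hence $\int\|R_\sigma(z)-b\|^2P_b(dz)\le2\mathcal R_q^2$. By Markov's inequality and the $m$-adaptivity of $\tilde u$, the set

$$H:=\{z:\|z-F(b)\|\le w,\ \|R_\sigma(z)-b\|\le\eta/2\}$$

satisfies $P_b(H)\ge1/2$.

Now let the true coefficient be $a'$. The event $G\cap\{Z\in H\}$ has probability at least $1/(4|S|)$. On this event $\|Z-\tilde u\|\le Cw$ by (11), so (10) is at least $cl^{-1}(\delta_{q'}/w)^m$. Moreover, $\|R_\sigma(Z)-a'\|\ge\eta/2-Cr_{q'}\ge\eta/4$. Consequently

$$\mathcal R_{q'}^2\ge c\,l^{-5}(\delta_{q'}/w)^m\eta^2 .$$

Since $\mu(q+p)/q-1=\kappa_q/e^*(q)$, taking logarithms gives

$$e(q')\le e^*(q')+\kappa_{q'}-\beta\,\frac{\kappa_q}{e^*(q)}. \tag{12}$$

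*Step 4: choice of $\kappa$.* If $e(q)>e^*(q)$, then (12) with $q'=q$ and $\beta\uparrow e^*(q)$ gives a contradiction. Thus $e\le e^*$ on $(q_0,\infty)$, and

$$\kappa^-(q):=\kappa_q\frac{e(q)}{e^*(q)}\ \le\ \kappa_q\ \le\ \kappa_q+e^*(q)-e(q)=:\kappa^+(q).$$

We claim that $\kappa^-(q)\le\kappa^+(q')$ for all $q,q'>q_0$. This is trivial if $e(q)\le0$. If $e(q)>0$ and $q\le q'$, let $\beta\uparrow e(q)$ in (12). If $q>q'$, use $\kappa_q<\kappa_{q'}$.

Therefore $\kappa:=\max\{0,\sup_{q>q_0}\kappa^-(q)\}$ satisfies $\kappa^-(q)\le\kappa\le\kappa^+(q)$ for every $q>q_0$. These two inequalities say precisely that $e(q)\le e_\kappa(q)$. □

**Remark 3.2.** By (a), the maximal root mean square errors of $\hat u$ and $\tilde u$ differ by $o(\delta_q)$. So requiring an asymptotically exact constant in the first step does not help.

For $m=2$ the cut-off $N(\tau)$ is constant, and (II) is Tikhonov regularization with a deterministic $\alpha$. Thus, if only mean square adaptivity of $\hat u$ is known, the exponents guaranteed by any a-posteriori rule are matched on all of $[s,2s+p]\cap(q_0,\infty)$ by a single a-priori rule.

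The loss comes from rare events. By (7), rates in probability transfer without any moment condition.

## 4. HEAVY-TAILED NOISE

The first step in Theorem 3.1 was built to lose information. We now exhibit a model in which the noise itself causes the obstruction. Let $(\varphi_j)$ be an orthonormal basis of $\mathcal Y$, and let $\Pi_n$ be the projection onto its first $n$ elements. For $\sigma\in(0,1)$ we observe

$$Y_j=\langle u_\dagger,\varphi_j\rangle+\sigma\xi_j,\qquad j\ge1. \tag{13}$$

The $\xi_j$ are i.i.d. with variance one and an even density $\psi$ that is nonincreasing on $(0,\infty)$. Their *tail index* is $\nu:=\sup\{r:\mathbf E|\xi_1|^r<\infty\}$. For Student noise, $\nu$ is the number of degrees of freedom.

**Assumptions (continued).**

3. *(approximation) There is $C_J$ such that $\|(I-\Pi_n)(F(a)-F(b))\|\le C_Jn^{-p/d}\|a-b\|$ for all $n\ge1$ and $a,b\in D(F)$.*
4. *(single modes) There are $q_1,c_1>0$ such that $F(a_0)+\theta\varphi_j\in F(B_{q_1})$ for all $j$ and $0\le\theta\le c_1j^{-(q_1+p)/d}$.*

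Both conditions hold for the singular basis in the linear setting of [15, Section 3]. We begin by constructing a first step, using the selection idea of Lepskiĭ [17].

**Lemma 4.1.** *Let Assumptions 1 and 3 hold, and let $\mathcal N:=\{1,4,16,\dots\}\cap[1,\sigma^{-4}]$. Suppose there are statistics $y_n\in\mathcal Y$ and a known constant $c_0$ such that*

$$\mathbf P\big(\|y_n-\Pi_nu_\dagger\|\ge c_0\sigma\sqrt n\big)\le\pi_n\qquad\text{for all }n\in\mathcal N,\ a_\dagger\in D(F).$$

*Then there is an estimator $\hat u$ such that, for all $q>0$ and $m\ge2$,*

$$\sup_{a_\dagger\in B_q}\mathbf E\|\hat u-u_\dagger\|^m=\mathcal O\Big(\delta_q^m+\sigma^m\sum_{n\in\mathcal N}n^{m/2}\pi_n\Big).$$

*Proof.* Use the parameters of Corollary 2.2. Choose $\epsilon\in(0,1]$ with $C_J\epsilon^{2p/d}\le\lambda/2$ and put $K_n:=K(\epsilon\sigma\sqrt n)$. For $a,b\in K_n$, Assumption 3 and (2) bound $\|(I-\Pi_n)(F(a)-F(b))\|$ by $\frac12\|F(a)-F(b)\|+\lambda\sigma\sqrt n$. Hence

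$$\|F(a)-F(b)\|\le2\|\Pi_n(F(a)-F(b))\|+2\lambda\sigma\sqrt n,\qquad a,b\in K_n. \tag{14}$$

Let $\hat n$ be the smallest $n\in\mathcal N$ for which some $a\in K_n$ satisfies

$$\|y_{n'}-\Pi_{n'}F(a)\|<c_0\sigma\sqrt{n'}\qquad\text{for all }n'\in\mathcal N,\ n'\ge n.$$

Select such an $a$ measurably, as in (I). Let $\hat u$ be the metric projection of $F(a)$ onto the closed ball of radius $1/\sigma$ around $F(a_0)$. For small $\sigma$ this ball contains $F(B_q)$. If $\hat n$ does not exist, put $\hat u=F(a_0)$.

Call $n\in\mathcal N$ bad if $\|y_n-\Pi_nu_\dagger\|\ge c_0\sigma\sqrt n$. Let $n^*$ be the smallest power of four that exceeds all bad $n$ and satisfies $\epsilon\sigma\sqrt{n^*}\ge(1+\varrho)\delta_q$. If $n^*\in\mathcal N$, then $a_\dagger$ is admissible at $n^*$ by (4). So $\hat n\le n^*$, and (14) gives

$$\|\hat u-u_\dagger\|\le C\sigma\sqrt{n^*}.$$

If $n^*\notin\mathcal N$, the same bound holds because $\sigma\sqrt{n^*}>1/\sigma$. Finally,

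$$(\sigma\sqrt{n^*})^m\le C\delta_q^m+\sum_{n\text{ bad}}(2\sigma\sqrt n)^m,$$

and we take expectations. □

**Theorem 4.2.** *Consider the model (13) under Assumptions 1, 3 and 4.*

*(a) For $m\ge2$, an $m$-adaptive estimator of $u_\dagger$ exists if and only if $\nu\ge m+2$.*

*(b) An adaptive estimator of $a_\dagger$ exists if and only if $\nu\ge4+4p/d$. In that case it can be obtained by the two-step method with second step (I).*

*Proof. Sufficiency.* Take $y_n=\sum_{j\le n}Y_j\varphi_j$ and $c_0=2$. By [4], i.i.d. centered variables $W_j$ with $\mathbf E|W_1|^k<\infty$, $k\ge1$, satisfy $\mathbf P(|\sum_{j\le n}W_j|>n)=o(n^{1-k})$. With $W_j=\xi_j^2-1$ we may thus take $\pi_n=C_rn^{1-r/2}$ for any $2\le r<\nu$.

If $\nu\ge m+2$, choose $r=m+2-2\epsilon$ with $\epsilon>0$ small. The bound in Lemma 4.1 becomes $\mathcal O(\delta_q^m+\sigma^{m-4\epsilon})$, which is $\mathcal O(\delta_q^m)$ once $\epsilon$ is small enough. The estimator does not depend on $\epsilon$. This proves sufficiency in (a), and Corollary 2.2 gives sufficiency in (b).

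*Necessity.* We treat both parts together. Put $(\Phi(a),k,\beta)=(F(a),m,0)$ in (a), and $(\Phi(a),k,\beta)=(a,2,p)$ in (b). Suppose that $\nu<\infty$ and that an estimator $\hat\Phi$ satisfies

$$\sup_{a_\dagger\in B_q}\big(\mathbf E\|\hat\Phi-\Phi(a_\dagger)\|^k\big)^{1/k}=\mathcal O\Big(\sigma^{\frac{q+p-\beta}{q+p+d/2}}\Big)\qquad\text{for all }q>0. \tag{15}$$

Let $r>\nu$. The function $x^{r+1}\psi(x)$ is unbounded as $x\to\infty$, since otherwise all moments of order below $r$ would be finite. So there is a sequence $x\to\infty$ along which $x\psi(2x)\ge x^{-r}$. For these $x$ and a constant $M\ge8$ define $n$ and $\sigma$ by

$$n=\lfloor x^2/M^2\rfloor,\qquad\sigma x=c_1(2n)^{-(q_1+p)/d}.$$

For $n<j\le2n$ and $z\in[x/2,x]$, Assumption 4 provides $a_{j,z}\in B_{q_1}$ with $F(a_{j,z})=F(a_0)+\sigma z\varphi_j$. Using Assumption 3 in case (b), we have

$$\|\Phi(a_{j,z})-\Phi(a_0)\|\ge2\eta,\qquad\eta:=c\,\sigma x\,n^{\beta/d}=c'n^{-(q_1+p-\beta)/d},$$

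with $c,c'$ independent of $M$. Since $\sigma\le c_1M^{-1}n^{-(q_1+p+d/2)/d}$, the bound (15) for $q=q_1$ is at most $CM^{-(q_1+p-\beta)/(q_1+p+d/2)}\eta$. By Markov's inequality we can therefore fix $M$ so that, for large $x$, the event

$$E:=\{\|\hat\Phi-\Phi(a_0)\|\ge\eta\}$$

has probability at least $3/4$ under every $a_{j,z}$.

Write $Z_i=(Y_i-\langle F(a_0),\varphi_i\rangle)/\sigma$. Let $P_0$ be the law of the data under $a_0$. Let $\bar P_j$ be the mixture of the laws under $a_{j,z}$, with $z$ uniform on $[x/2,x]$. The events

$$H_j:=\{x/4<Z_j\le2x,\ \ |Z_i|<x/4\text{ for all }i\in(n,2n]\setminus\{j\}\}$$

are disjoint. Under $\bar P_j$, the event $H_j$ occurs whenever $|\xi_i|<x/4$ for all $n<i\le2n$. Chebyshev's inequality gives $\bar P_j(H_j)\ge1-16n/x^2\ge3/4$, and so $\bar P_j(E\cap H_j)\ge1/2$.

Both $P_0$ and $\bar P_j$ are product measures, and they differ only in coordinate $j$. Under $\bar P_j$ the density of $Z_j$ is at most $2/x$. Under $P_0$ it is at least $\psi(2x)$ on $(x/4,2x]$. Therefore

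$$P_0(E)\ge\sum_{j=n+1}^{2n}\frac{x\psi(2x)}2\,\bar P_j(E\cap H_j)\ge\frac14\,nx^{-r}.$$

As $x\sim\sqrt n$, we obtain under $a_0$

$$\mathbf E\|\hat\Phi-\Phi(a_0)\|^k\ge c\,\sigma^k\,n^{k(1/2+\beta/d)+1-r/2}.$$

Since $a_0$ lies in every $B_q$, (15) makes the left side $\mathcal O(\sigma^{k-\epsilon})$ for every $\epsilon>0$. But $n$ is of the order of a fixed negative power of $\sigma$, so the exponent of $n$ cannot be positive. Thus $r\ge2+k(1+2\beta/d)$. Letting $r\downarrow\nu$ proves both assertions. □

**Remark 4.3.** If $q$ is known, finite variance suffices for the rate $r_q$. Take $n\sim(\delta_q/\sigma)^2$ with $B_q\subset K_n$, minimize $\|\Pi_nF(a)-y_n\|$ over $B_q$ up to an error $\sigma$, and use (14), Assumption 1 and interpolation. Hence for $4\le\nu<4+4p/d$ the direct problem can be solved adaptively in mean square and each rate $r_q$ is attainable separately, yet no estimator attains them all.

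Heavy tails in pointwise measurement errors cause no such obstruction, because they can be removed by truncation.

**Proposition 4.4.** *Let $\mathcal Y=L^2(\Omega)$ with $\Omega$ bounded, and let Assumptions 1 and 3 hold. Suppose we observe $(X_i,Y_i)$ with*

$$Y_i=u_\dagger(X_i)+\varepsilon_i,\qquad i=1,\dots,k,\qquad\sigma:=k^{-1/2}. \tag{16}$$

*Here the $X_i$ are i.i.d. uniform on $\Omega$, and the $\varepsilon_i$ are i.i.d., centered and independent of the $X_i$. Assume that $|\Omega|(\|F(a)\|_\infty^2+\mathbf{Var}\,\varepsilon_1)\le v$ on $D(F)$ for a known $v<\infty$. Then there is a first step that is $m$-adaptive for all $m$.*

*Proof.* The vectors $W_i=|\Omega|Y_i\sum_{j\le n}\varphi_j(X_i)\varphi_j$ satisfy

$$\mathbf EW_i=\Pi_nu_\dagger,\qquad\mathbf E\langle W_i,h\rangle^2\le v\|h\|^2,\qquad\mathbf E\|W_i\|^2\le vn.$$

We truncate them in norm, similarly to [9], and put $y_n=k^{-1}\sum_iW_i1\{\|W_i\|\le\sqrt k\}$. The Cauchy–Schwarz and Markov inequalities give $\|\mathbf Ey_n-\Pi_nu_\dagger\|\le v\sigma\sqrt n$.

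Let $\Sigma$ be a sum of $k$ i.i.d. centered vectors with norm at most $U$ and variance at most $v$ in each unit direction. Bousquet's inequality [7] implies

$$\mathbf P\big(\|\Sigma\|>2\mathbf E\|\Sigma\|+\sqrt{2kvx}+\tfrac43Ux\big)\le\exp(-x).$$

Apply this to $\Sigma=k(y_n-\mathbf Ey_n)$, with $U=2\sqrt k$, $\mathbf E\|\Sigma\|\le\sqrt{kvn}$ and $x=\sqrt n$. Then Lemma 4.1 applies with $c_0=v+4\sqrt v+3$ and $\pi_n=\exp(-\sqrt n)$. □

## 5. RECONSTRUCTION OF A REACTION COEFFICIENT

Let $\Omega\subset\mathbf R^d$, $d\le3$, be a bounded smooth domain. Let $f\ge0$ and $g>0$ be smooth, and let $F(a)=u_a$ solve

$$-\Delta u+au=f\ \text{ in }\Omega,\qquad u=g\ \text{ on }\partial\Omega.$$

We take $\mathcal X=\mathcal Y=L^2(\Omega)$ and $D(F)=\{a:0\le a\le\gamma\}$, where $\gamma>0$ need not be small. The initial guess is smooth, with $0<a_0<\gamma$ on $\overline\Omega$. As in [15], $L^2=I-\Delta$ with Dirichlet conditions. Then $\mathcal X_2=H^2\cap H_0^1$, and $\ell_j\sim j^{1/d}$ by Weyl's law.

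**Theorem 5.1.** *Assumptions 1–4 hold with $p=2$, $q_0=d/2$, $q_1=2$ and $\varphi_j=v_j$.*

*Proof.* Let $T(a)=-\Delta+a$. By [15, Lemma 4.2], uniformly in $a\in D(F)$ and $w\in\mathcal X_2$,

$$\|T(a)w\|\sim\|w\|_2,\qquad\|T(a)w\|_{-2}\sim\|w\|.$$

Subtracting the differential equations gives

$$T(a)(u_a-u_b)=-(a-b)u_b. \tag{17}$$

Taking $b\equiv\gamma$ shows that the $u_a$ are bounded in $H^2$ and, by the maximum principle, that $u_a\ge u_\gamma\ge c>0$. Since $H^2$ embeds in $W^{1,4}\cap L^\infty$, the functions $1/u_a$ are bounded in the algebra $H^2$ as well. Multiplication by $u_b$ is therefore an isomorphism of $\mathcal X_2$, and by duality of $\mathcal X_{-2}$, with uniform bounds.

Now (17) yields Assumption 1. It also yields $\|u_a-u_b\|_2\le C\|a-b\|$, which implies Assumption 3. Assumption 2 follows from $\mathcal X_q\subset L^\infty$ for $q>d/2$.

For Assumption 4 let $0\le\theta\le c_1j^{-4/d}$ and $u=u_{a_0}+\theta v_j$. Both $\theta v_j$ and $\theta T(a_0)v_j=\theta(\ell_j^2-1+a_0)v_j$ have $\mathcal X_2$-norm at most $Cc_1$. For small $c_1$ the function $u$ is thus bounded away from zero, and $h:=-\theta\,(T(a_0)v_j)/u$ satisfies $\|h\|_2\le Cc_1$. After decreasing $c_1$ we have $a_0+h\in B_2$. By construction $F(a_0+h)=u$. □

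**Corollary 5.2.** *For the reaction coefficient with $L^2$ loss, the critical moment in Corollary 2.2 and Theorem 3.1 is $m^*=2+8/d$. In the model (13) with the Dirichlet eigenbasis, an adaptive estimator exists if and only if $\nu\ge4+8/d$. In the model (16) one exists whenever the error variance has a known finite bound.*

For example, Student noise must have at least $12$, $8$ or $20/3$ degrees of freedom for $d=1,2,3$. To illustrate Theorem 3.1, take $d=1$ and $m=2$. A second step that attains the rate $\sigma^{4/9}$ on $B_2$ forces $\kappa=4/9$. Its exponent then stays below $5/9$ on every $B_q$, although $e^*(q)\to1$ as $q\to\infty$.

## 6. RECONSTRUCTION OF A DIFFUSION COEFFICIENT

For smooth $f$, let $F(a)=u_a\in\mathcal Y=L^2(0,1)$ solve

$$-(au')'=f\ \text{ on }(0,1),\qquad u(0)=g_0,\quad u(1)=g_1.$$

We use the scale of [15, Section 5]. The space $\mathcal X$ consists of the $H^1$ functions with mean zero, $v_j$ is proportional to $\cos(j\pi x)$, and $\ell_j^2=1+j^2\pi^2$. The coefficients lie in the affine space $a_0+\mathcal X$, so their mean is known. This changes nothing above, since only differences of coefficients enter the norms. For any $\gamma>0$ let

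$$D(F)=\{a\in a_0+\mathcal X:\ a\ge1/\gamma,\ \|a\|_{H^1}\le\gamma,\ u_a'\ge1/\gamma\},$$

where $a_0$ is smooth and satisfies the three inequalities strictly.

**Theorem 6.1.** *Assumptions 1–4 hold with $p=2$, $d=1$, $q_0=0$, $q_1=1/4$ and $\varphi_j=\sqrt2\sin(j\pi x)$.*

*Proof.* We have $u_a'=(c_a-\bar f)/a$, where $\bar f$ is a primitive of $f$ and $c_a$ is determined by $\int_0^1u_a'=g_1-g_0$. Thus $a\mapsto u_a'$ is continuous in $H^1$ on positive functions and bounded on $D(F)$. So $D(F)$ is closed, and Assumption 2 holds.

For $a,b\in D(F)$ put $h=a-b$ and $w=u_a-u_b$. Then

$$aw'+hu_b'=\zeta \tag{18}$$

for a constant $\zeta$. Let $\|\cdot\|_*$ denote the norm of $(H^1)'$. Expansion in cosines gives $\|h\|_*\sim\|h\|_{-2}$ and $\|w'\|_*\sim\|w\|_{L^2}$. Multiplication by $a$, $u_b'$ and their reciprocals is uniformly bounded on $H^1$ and on its dual.

Divide (18) by $u_b'$ and integrate. Since $\int h=0$, we get $|\zeta|\le C\|w'\|_*$, and hence $\|h\|_*\le C\|w'\|_*$. Next divide (18) by $a$ and integrate. Since $\int w'=0$, we get $|\zeta|\le C\|h\|_*$, and hence

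$$\|w'\|_*\le C\|h\|_*,\qquad\|w'\|_{H^1}\le C\|h\|_{H^1}.$$

This proves Assumption 1 and, as $w\in H^2\cap H^1_0$, Assumption 3.

Finally let $0\le\theta\le c_1j^{-9/4}$ and $u=u_{a_0}+\theta\varphi_j$. Then $\|\theta\varphi_j'\|_{H^{5/4}}\le Cc_1$. For small $c_1$ we therefore have $u'\ge1/\gamma$, and $1/u'$ is bounded in the algebra $H^{5/4}$. Put $h=(\zeta-\theta a_0\varphi_j')/u'$, with $\zeta$ chosen so that $\int h=0$. Then

$$(a_0+h)u'=a_0u_{a_0}'+\zeta,\qquad\|h\|_{H^{5/4}}\le Cc_1 .$$

The space $\mathcal X_{1/4}$ consists of all mean-zero functions in $H^{5/4}$, because the Neumann condition does not appear below order $3/2$ [11]. Hence $a_0+h\in B_{1/4}$ for small $c_1$, and $F(a_0+h)=u$. □

**Corollary 6.2.** *For the diffusion coefficient with $H^1$ loss, the critical moment is $m^*=10$. In the model (13) with the sine basis, an adaptive estimator exists if and only if $\nu\ge12$. In the model (16) one exists whenever the error variance has a known finite bound.*
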